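\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm1}{Theorem 1}
\newtheorem*{thm2}{Theorem 2}
\newtheorem*{cor}{Corollary}
\newtheorem*{lemma1}{Lemma 1}
\newtheorem*{lemma2}{Lemma 2}
\newtheorem*{lemma3}{Lemma 3}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Log-concavity of a Mixture of Dirichlet Distributions\\
over a Thickened Polymatroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We mix, with exponential weights, the Dirichlet distributions whose real parameters range over a polytope with fixed coordinate sum. The mixture is log-concave if the polytope is the base polytope of any polymatroid plus a fixed polytope $\Pi$, which depends only on the dimension. Conversely, if $Q$ is any other polytope in the simplex and $t$ is large, then some exponential weight on $tQ+\Pi$ gives a mixture that is not log-concave.
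\end{abstract}

\section{Introduction}

A function $f\geq0$ on a convex set is \emph{log-concave} if $\log f$ is concave, where $\log0=-\infty$. The main tool for showing that a mixture has this property is Pr\'ekopa's theorem \cite{prekopa}: if $k(x,s)$ is log-concave in the pair $(x,s)$, then $\int k(x,s)\,ds$ is log-concave in $x$. See Lynch \cite{lynch} and Block et al.~\cite{block} for related conditions on mixtures.

Mu \cite{mu} showed that Beta distributions with a fixed parameter sum are closed under log-concave mixing, although they are not jointly log-concave. Their counterparts in $n\geq2$ variables are the Dirichlet distributions. Given a polytope $P\subset\{s\in[0,\infty)^{n}:s_{1}+\dots+s_{n}=M\}$ and a weight $\alpha\geq0$ on $P$, consider
\begin{equation}
f(x)=\int_{P}\alpha(s)\prod_{i=1}^{n}\frac{x_{i}^{s_{i}}}{\Gamma(s_{i}+1)}\,ds,\qquad x\in(0,\infty)^{n},\label{eq:f}
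\end{equation}
where $ds$ is Lebesgue measure on the affine hull of $P$. On the simplex $x_{1}+\dots+x_{n}=1$, this is proportional to the density of the $\alpha$-mixture of the distributions $\mathrm{Dirichlet}(s_{1}+1,\dots,s_{n}+1)$.

The integrand in (\ref{eq:f}) is jointly log-concave only when $\log\alpha$ is strictly curved. This excludes the \emph{exponential weights} $\alpha(s)=e^{\theta\cdot s}$, for which we write $f=f_{P,\theta}$. Yet these weights carry the whole phenomenon when $n=2$: by localization \cite{kls}, Mu's theorem is equivalent to its special case of exponential weights on intervals. It is therefore natural to ask which polytopes take the place of intervals when $n\geq3$.

To describe the answer, let $E=\{1,\dots,n\}$. All set functions on $E$ are real-valued and vanish on the empty set, and a vector $s$ is identified with the set function $s(A)=\sum_{i\in A}s_{i}$. A set function $r$ is \emph{submodular} if $r(A)+r(A')\geq r(A\cup A')+r(A\cap A')$ for all $A,A'$. It is a \emph{polymatroid} if it is also non-decreasing. Its \emph{base polytope} is
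\[
B(r)=\{s\in\R^{n}:s(A)\leq r(A)\text{ for all }A,\ s(E)=r(E)\}.
\]
A polytope in $[0,\infty)^{n}$ is the base polytope of a polymatroid exactly when each of its edges is parallel to some $e_{i}-e_{j}$ \cite{fujishige}.

For \emph{integer} parameters the role of polymatroids is known. Building on Gurvits \cite{gurvits}, Anari, Oveis Gharan and Vinzant \cite{aov} (for matroids) and Br\"and\'en and Huh \cite{bh} proved that $\sum_{k}\prod_{i}x_{i}^{k_{i}}/k_{i}!$ is log-concave when $k$ runs over the lattice points of $B(r)$ for an integer-valued polymatroid $r$. Chen and Wang \cite{cw} study related lattice distributions. This theory rests on differentiating down to degree two, which for real exponents produces negative powers. Nor is (\ref{eq:f}) a limit of such sums, because the Gamma factors fix the mesh of the lattice.

For non-empty $I\subseteq E$, let $\Delta_{I}$ be the convex hull of $\{e_{i}:i\in I\}$, and define the Minkowski sum
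\[
\Pi=5^{n}\sum_{\emptyset\neq I\subseteq E}\Delta_{I}.
\]
Our results for real parameters are as follows.

\begin{thm1}
Let $r$ be any polymatroid on $E$, let $P=B(r)+\Pi$, and let $M$ be the coordinate sum on $P$. Then $f_{P,\theta}^{1/M}$ is concave on $(0,\infty)^{n}$ for every $\theta\in\R^{n}$. In particular, $f_{P,\theta}$ is log-concave.
\end{thm1}

\begin{thm2}
Let $Q\subset\Delta_{E}$ be a polytope that is not the base polytope of a polymatroid. Let $R$ be the base polytope of a polymatroid, possibly $R=\{0\}$, such that $Q+R\subset(0,\infty)^{n}$. Then for every sufficiently large $t$ there is a $\theta$ for which $f_{tQ+R,\theta}$ is not log-concave on the simplex.
\end{thm2}

Thus log-concavity of the weights alone no longer suffices once $n\geq3$. Up to a thickening that does not grow with the polytope, the two theorems determine the admissible shapes:

\begin{cor}
(a) A polytope $Q\subset\Delta_{E}$ is the base polytope of a polymatroid if and only if, for all $t\geq0$, every exponential mixture of the distributions
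\[
\{\mathrm{Dirichlet}(s_{1}+1,\dots,s_{n}+1)\}_{s\in tQ+\Pi}
\]
has a log-concave density.

(b) Suppose that, for all distinct $i,j$ and all $A\subseteq E\setminus\{i,j\}$,
\begin{align*}
r(A\cup\{i\})+r(A\cup\{j\})-r(A\cup\{i,j\})-r(A) & \geq10^{n},\\
r(E)-r(E\setminus\{i\}) & \geq10^{n}.
\end{align*}
Then every exponential mixture over $B(r)$ itself has a log-concave density.
\end{cor}

Part (b) covers all large dilates of an open dense set of polymatroids. The thickening is nevertheless a real restriction of our method, and for $n=2$ it makes Theorem 1 weaker than Mu's theorem. We do not know whether $\Pi$ can be removed for every polymatroid, and we have not tried to optimize the constant $5^{n}$.

\section{Proof of the Theorems}

The plan for Theorem 1 is to write $f$ as a marginal of a log-concave function of $2^{n}-1$ additional variables. The integer part of the polymatroid is handled by the Hodge theory of matroids, and the remainder by Gamma distributions.

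We use some standard facts, see \cite{fujishige,postnikov}. Put $g^{*}(A)=g(E)-g(E\setminus A)$. For non-empty $I$, let $\delta_{I}(A)$ be $1$ if $A$ meets $I$ and $0$ otherwise. Then $B(\delta_{I})=\Delta_{I}$, and $\delta_{I}^{*}(A)$ is the indicator of $I\subseteq A$. Every set function has a unique expansion
\begin{equation}
g=\sum_{I}g_{I}\delta_{I},\qquad g_{I}=\sum_{A\subseteq I}(-1)^{|I\setminus A|}g^{*}(A).\label{eq:mobius}
\end{equation}
For submodular $g$ and $h$ we have $B(g+h)=B(g)+B(h)$ and $B(g)+[0,\infty)^{n}=\{x:x\geq g^{*}\}$. Inequalities between set functions are understood to hold on every subset.

For an ordering $\sigma=(\sigma_{1},\dots,\sigma_{n})$ of $E$, let $v_{\sigma}(g)$ be the vector that agrees with $g$ on each set $\{\sigma_{1},\dots,\sigma_{k}\}$. It is linear in $g$, and $v_{\sigma}(\delta_{I})=e_{i}$, where $i$ is the first element of $I$ in $\sigma$. Write $u^{v}=\prod_{i}u_{i}^{v_{i}}$. For submodular $g$, Brion's formulas \cite{brion,postnikov} state that
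\begin{align}
\int_{B(g)}e^{-\theta\cdot s}\,ds_{1}\cdots ds_{n-1} & =\sum_{\sigma}\frac{e^{-\theta\cdot v_{\sigma}(g)}}{\prod_{k<n}(\theta_{\sigma_{k+1}}-\theta_{\sigma_{k}})},\label{eq:brion}\\
\sum_{s\in B(g)\cap\mathbb{Z}^{n}}u^{s} & =\sum_{\sigma}\frac{u^{v_{\sigma}(g)}}{\prod_{k<n}(1-u_{\sigma_{k+1}}/u_{\sigma_{k}})},\label{eq:briond}
\end{align}
where $g$ is integer-valued in (\ref{eq:briond}). Throughout, $\lambda$ is a positive vector with distinct coordinates. Applying (\ref{eq:brion}) to $g+t\delta_{E}$ and integrating over $t\geq0$ gives
\begin{equation}
\int_{\{x\geq g^{*}\}}e^{-\lambda\cdot x}\,dx=\sum_{\sigma}\frac{e^{-\lambda\cdot v_{\sigma}(g)}}{D_{\sigma}},\qquad D_{\sigma}=\lambda_{\sigma_{1}}\prod_{k<n}(\lambda_{\sigma_{k+1}}-\lambda_{\sigma_{k}}).\label{eq:upper}
\end{equation}

Now let $q$ be an integer-valued polymatroid with $d=q(E)\geq1$. Call a sequence $(J_{1},\dots,J_{d})$ of non-empty subsets of $E$ \emph{admissible} if $\sum_{k}\delta_{J_{k}}^{*}\leq q$. Equivalently, $q(\bigcup_{k\in K}J_{k})\geq|K|$ for every set $K$ of indices. With the coefficients $z_{J}$ of (\ref{eq:mobius}), define
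\[
V_{q}(z)=\frac{1}{d!}\sum_{(J_{1},\dots,J_{d})\text{ admissible}}z_{J_{1}}\cdots z_{J_{d}}.
\]
This is the volume polynomial studied by Eur and Larson \cite{el}. If $z\geq0$ is submodular, then $\bar{z}(A)=\min_{A'\supseteq A}z(A')$ is a polymatroid. For submodular $z$ we set
\[
W_{q}(z)=V_{q}(\bar{z})\ \text{ if }z\geq0,\qquad W_{q}(z)=0\ \text{ otherwise.}
\]

We need three lemmata. The first is a consequence of known results.

\begin{lemma1}
If $q(\{i\})\geq1$ for all $i$, then $W_{q}$ is log-concave on the cone of submodular functions.
\end{lemma1}

\begin{proof}
Take disjoint sets $E_{i}$ of size $q(\{i\})$ and write $E_{A}=\bigcup_{i\in A}E_{i}$. The function $S\mapsto\min_{A}(q(A)+|S\setminus E_{A}|)$ is the rank function of a matroid on $\bigcup_{i}E_{i}$ \cite{helgason}. Add a coloop $0$. The result is a loopless matroid of rank $d+1$, in which $\{0\}\cup E_{A}$ has rank $q(A)+1$. Its Chow ring has a generator $X_{F}$ for each non-empty proper flat $F$, and a linear map $\deg$ on its degree $d$ part. We use two facts about this ring.

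\begin{enumerate}
\item[(i)] For a set $S$ containing $0$, let $h_{S}$ be the sum of $X_{F}$ over the flats that contain $0$ but do not contain $S$. Then $\deg(h_{S_{1}}\cdots h_{S_{d}})$ is $1$ if $\bigcup_{k\in K}S_{k}$ has rank at least $|K|+1$ for every non-empty $K$, and is $0$ otherwise (Backman, Eur and Simpson \cite{bes}).
\item[(ii)] Consider the cone of classes $\ell=\sum_{F}c(F)X_{F}$, where $c$ is submodular and vanishes on the empty set and on the ground set. On this cone $\deg(\ell^{d})\geq0$, the function $\deg(\ell^{d})^{1/d}$ is concave, and $\deg(X_{F}\ell^{d-1})\geq0$ for every $F$. This follows from the Hodge--Riemann relations in degrees $0$ and $1$ (Adiprasito, Huh and Katz \cite{ahk}).
\end{enumerate}

Put $\ell(z)=\sum_{J}z_{J}h_{\{0\}\cup E_{J}}$. By (i), $V_{q}(z)=\deg(\ell(z)^{d})/d!$. Moreover $\ell(z)=\sum_{F}c(F)X_{F}$, where
\[
c(S)=z(\{i:E_{i}\not\subseteq S\})\ \text{ if }0\in S,\qquad c(S)=0\ \text{ otherwise.}
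\]
If $z$ is a polymatroid, then $c$ is submodular. Indeed, the required inequality for two sets containing $0$ holds because $z$ is submodular and non-decreasing. When exactly one of them contains $0$, it holds because $z$ is non-decreasing.

By (ii), $V_{q}^{1/d}$ is therefore concave on the cone of polymatroids. It is also non-decreasing there: if $z\leq z'$, then $\ell(z'-z)$ is a non-negative combination of the $X_{F}$, so $V_{q}$ has non-negative derivative along the segment from $z$ to $z'$. Finally, $\bar{z}(A)$ is concave in $z$, being a minimum of linear functions. Hence $W_{q}^{1/d}$ is concave on the convex set of non-negative submodular functions.
\end{proof}

\begin{lemma2}
For every submodular $g$,
\begin{equation}
\int_{\R^{n}}W_{q}(x-g^{*})\,e^{-\lambda\cdot x}\,dx=\sum_{\sigma}\frac{\lambda^{-v_{\sigma}(q)}\,e^{-\lambda\cdot v_{\sigma}(g)}}{D_{\sigma}}.\label{eq:laplace}
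\end{equation}
\end{lemma2}

\begin{proof}
Note that $x-g^{*}$ is submodular. Suppose first that $q=\delta_{I_{1}}+\dots+\delta_{I_{d}}$. We claim that, for submodular $z$,
\begin{equation}
W_{q}(z)=\vol T(z),\qquad T(z)=\Big\{t\in[0,\infty)^{d}:\sum_{k}t_{k}\delta_{I_{k}}^{*}\leq z\Big\}.\label{eq:vol}
\end{equation}
The set $T(z)$ is empty unless $z\geq0$, and in that case $T(z)=T(\bar{z})$. So we may assume that $z$ is a polymatroid. Then
\[
T(z)=\Big\{t\geq0:\sum_{k\in K}t_{k}\leq z\Big(\bigcup_{k\in K}I_{k}\Big)\text{ for all }K\Big\}
\]
is the independence polytope of a polymatroid on $\{1,\dots,d\}$. Its support function is linear in $z$ by the greedy algorithm, so its volume is a polynomial in $z$.

The polytope $T(\delta_{J})$ is the convex hull of $0$ and the $e_{k}$ with $I_{k}\cap J\neq\emptyset$. The mixed volume of $T(\delta_{J_{1}}),\dots,T(\delta_{J_{d}})$ is $1/d!$ if the $J$'s can be matched to distinct $I$'s that they meet, and is $0$ otherwise \cite{postnikov}. By Hall's theorem, such a matching exists exactly when $(J_{1},\dots,J_{d})$ is admissible. Thus the two polynomials $\vol T$ and $V_{q}$ agree whenever all $z_{J}\geq0$, and (\ref{eq:vol}) follows.

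By (\ref{eq:vol}), Fubini's theorem, and (\ref{eq:upper}) applied to $g+\sum_{k}t_{k}\delta_{I_{k}}$, the left side of (\ref{eq:laplace}) equals
\[
\int_{[0,\infty)^{d}}\sum_{\sigma}\frac{e^{-\lambda\cdot v_{\sigma}(g)}}{D_{\sigma}}\prod_{k}e^{-t_{k}\lambda\cdot v_{\sigma}(\delta_{I_{k}})}\,dt.
\]
Each $v_{\sigma}(\delta_{I_{k}})$ is a coordinate vector, so integrating the product gives $\lambda^{-v_{\sigma}(q)}$. This proves (\ref{eq:laplace}) in the special case.

We reduce the general case to this one by linearity, in the spirit of \cite{df}. The cones $\{u_{\sigma_{1}}\geq\dots\geq u_{\sigma_{n}}\geq0\}$ form a simplicial fan, whose rays are spanned by the indicator vectors of the non-empty sets. The function that equals $u^{v_{\sigma}(q)}$ on the cone of $\sigma$ is continuous and homogeneous of degree $d$. Every continuous piecewise polynomial on a simplicial fan is a polynomial in the continuous piecewise linear functions \cite{billera}. These are spanned by the functions $\max_{i\in I}u_{i}$, whose values on the rays form the basis $\delta_{I}$. Since $\max_{i\in I}u_{i}=u^{v_{\sigma}(\delta_{I})}$ on the cone of $\sigma$, there are real numbers $\gamma_{j}$ and polymatroids $q_{j}$ of the special form, with $q_{j}(E)=d$, such that
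\begin{equation}
u^{v_{\sigma}(q)}=\sum_{j}\gamma_{j}u^{v_{\sigma}(q_{j})}\quad\text{for every }\sigma.\label{eq:linear}
\end{equation}

Taking $u_{i}=1/\lambda_{i}$ shows that the right side of (\ref{eq:laplace}) for $q$ is the same linear combination of the right sides for the $q_{j}$. For the left side, fix $(J_{1},\dots,J_{d})$ and put $g'=q-\sum_{k}\delta_{J_{k}}^{*}$. This function is submodular with $g'(E)=0$, and the sequence is admissible exactly when $0\in B(g')$. So the indicator of admissibility is the constant term of the Laurent polynomial (\ref{eq:briond}) for $g'$. That polynomial depends linearly on the monomials $u^{v_{\sigma}(q)}$. Hence (\ref{eq:linear}) gives $V_{q}=\sum_{j}\gamma_{j}V_{q_{j}}$, and so $W_{q}=\sum_{j}\gamma_{j}W_{q_{j}}$.
\end{proof}

\begin{lemma3}
Let $y=(y_{I})$ be a random vector. Suppose there are a fixed vector $y^{0}$ and a constant $C>0$ such that, almost surely, $|y-y^{0}|^{2}\leq C$ and $y_{I}-1\geq C$ for all $I$. Then
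\begin{equation}
w(Y)=\E\prod_{I}\frac{Y_{I}^{y_{I}-1}}{\Gamma(y_{I})}\label{eq:w}
\end{equation}
is log-concave on the positive orthant.
\end{lemma3}

\begin{proof}
Fix $Y$ and reweight the law of $y$ by the product in (\ref{eq:w}). Differentiating shows that the matrix with entries $Y_{I}Y_{J}\,\partial_{I}\partial_{J}\log w$ equals $\Cov(y)-\diag(\E y_{I}-1)$, computed under the new law. The first matrix has trace at most $C$, and every diagonal entry of the second is at least $C$. Their difference is thus negative semidefinite.
\end{proof}

\noindent \textbf{Proof of Theorem 1:} The weight $e^{\theta\cdot s}$ only rescales the coordinates of $x$, so we may take $\theta=0$ and write $f=f_{P,0}$. We have $P=B(\rho)$, where $\rho=r+5^{n}\sum_{I}\delta_{I}$. This polytope has dimension $n-1$, and we normalize $ds$ as in (\ref{eq:brion}). The Laplace transform of $x^{s}/\Gamma(s+1)$ is $\lambda^{-s-1}$. Hence (\ref{eq:brion}), at the point with coordinates $\log\lambda_{i}$, gives
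\begin{equation}
\int_{(0,\infty)^{n}}f(x)e^{-\lambda\cdot x}\,dx=\sum_{\sigma}\frac{\lambda^{-v_{\sigma}(\rho)}}{\lambda_{1}\cdots\lambda_{n}\prod_{k<n}(\log\lambda_{\sigma_{k+1}}-\log\lambda_{\sigma_{k}})}.\label{eq:fhat}
\end{equation}

We first remove the logarithms by moving each facet a random distance. This inverts the Todd operator of Khovanskii and Pukhlikov \cite{kp}. Let $U$ be a random set function with $U(E)=0$ whose values on the non-empty proper subsets are independent and uniform on $[0,1]$. Then
\[
\lambda^{v_{\sigma}(U)}=\prod_{k<n}\Big(\frac{\lambda_{\sigma_{k}}}{\lambda_{\sigma_{k+1}}}\Big)^{U(\{\sigma_{1},\dots,\sigma_{k}\})}.
\]
Since $\int_{0}^{1}a^{u}\,du=(a-1)/\log a$, we obtain
\[
\E\,\lambda^{v_{\sigma}(U)}=\prod_{k<n}\frac{\lambda_{\sigma_{k+1}}-\lambda_{\sigma_{k}}}{\lambda_{\sigma_{k+1}}(\log\lambda_{\sigma_{k+1}}-\log\lambda_{\sigma_{k}})}.
\]
Therefore (\ref{eq:fhat}) becomes
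\begin{equation}
\int_{(0,\infty)^{n}}f(x)e^{-\lambda\cdot x}\,dx=\sum_{\sigma}\frac{\E\,\lambda^{-v_{\sigma}(\rho-U)}}{D_{\sigma}}.\label{eq:todd}
\end{equation}

Next we split off an integer part that does not depend on $U$. With $r_{I}$ as in (\ref{eq:mobius}), let
\[
q=\sum_{I}(\lceil r_{I}\rceil+1)\,\delta_{I}.
\]
This function is integer-valued, and it is obtained from $r$ by adding at least one copy of each $\delta_{I}$. So it is a polymatroid with $q(\{i\})\geq1$ for all $i$. We have
\[
\rho-U=q+\sum_{I}y_{I}\delta_{I},\qquad y_{I}=y_{I}^{0}-U_{I},
\]
where the $y_{I}^{0}>5^{n}-2$ are constants. As $U^{*}$ takes values in $[-1,0]$, formula (\ref{eq:mobius}) gives $|U_{I}|\leq2^{|I|-1}$. It follows that
\[
|y-y^{0}|^{2}\leq\sum_{I}4^{|I|-1}<\frac{5^{n}}{4}\qquad\text{and}\qquad y_{I}-1>5^{n}-3-2^{n-1}\geq\frac{5^{n}}{4}.
\]
By Lemma 3, the function $w$ in (\ref{eq:w}) is log-concave.

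For $Y$ in the positive orthant put $g_{Y}=\sum_{I}Y_{I}\delta_{I}$, which is submodular. Each $v_{\sigma}(\delta_{I})$ is a coordinate vector, so the Gamma integral gives
\[
\E\,\lambda^{-v_{\sigma}(\rho-U)}=\lambda^{-v_{\sigma}(q)}\int w(Y)\,e^{-\lambda\cdot v_{\sigma}(g_{Y})}\,dY.
\]
Substitute this in (\ref{eq:todd}) and apply Lemma 2 to each $g_{Y}$. We find that $f$ has the same Laplace transform, at every $\lambda$ considered, as the function
\begin{equation}
h(x)=\int w(Y)\,W_{q}(x-g_{Y}^{*})\,dY.\label{eq:h}
\end{equation}
The function $h$ vanishes outside $[0,\infty)^{n}$. It is finite, because $w$ is bounded on bounded sets and the integrand vanishes unless $\sum_{I}Y_{I}\leq x(E)$. By uniqueness of the Laplace transform, $f=h$ almost everywhere on $(0,\infty)^{n}$.

The map $(x,Y)\mapsto x-g_{Y}^{*}$ is linear, so Lemma 1 shows that the integrand in (\ref{eq:h}) is jointly log-concave. By Pr\'ekopa's theorem, $h$ is log-concave. Being positive almost everywhere on the open orthant, it is positive and continuous there. As $f$ is also continuous, $f=h$ on the open orthant.

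Finally, $f^{1/M}$ is positive, is homogeneous of degree one, and has convex superlevel sets. It is therefore concave. \hfill$\square$\\

The exponent $1/M$ cannot be increased, since $f$ is homogeneous of degree $M$. The proof also gives a discrete analog. If $N$ is a positive integer and $Nr$ is integer-valued, then Theorem 1 holds with the integral replaced by a sum over $P\cap N^{-1}\mathbb{Z}^{n}$. One uses (\ref{eq:briond}) for $N\rho$ with $u_{i}=\lambda_{i}^{-1/N}$, and takes the values of $U$ uniform on $\{0,1/N,\dots,(N-1)/N\}$. Then (\ref{eq:todd}) holds up to the factor $N^{n-1}$, and the rest is unchanged.\\

\noindent \textbf{Proof of Theorem 2:} Let $P=tQ+R$, and suppose that $f_{P,\theta}$ is log-concave on the simplex for every $\theta$. We derive a contradiction for large $t$.

For $\eta\in\R^{n}$, let $S$ be the random point of $P$ with density proportional to $e^{\eta\cdot s}/\prod_{i}\Gamma(s_{i}+1)$, and let $m=\E S$. Take $x=m/M$ and $\theta_{i}=\eta_{i}-\log x_{i}$. For any $b$ with $b(E)=0$,
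\[
\frac{f_{P,\theta}(x+\varepsilon b)}{f_{P,\theta}(x)}=\E\prod_{i}\Big(1+\frac{\varepsilon Mb_{i}}{m_{i}}\Big)^{S_{i}}.
\]
The logarithm of this expression is concave in $\varepsilon$. Its second derivative at $0$ yields
\begin{equation}
\Var\Big(\sum_{i}\frac{b_{i}S_{i}}{m_{i}}\Big)\leq\sum_{i}\frac{b_{i}^{2}}{m_{i}}.\label{eq:var}
\end{equation}

By assumption, $Q$ has an edge $[\bar{s}-b,\bar{s}+b]$ that is not parallel to any $e_{i}-e_{j}$. Since $b(E)=0$, the vector $b$ has at least three non-zero coordinates, and $\bar{s}_{i}>0$ for each of them. The linear functions $\xi$ that are maximized on $Q$ exactly along this edge form a relatively open subset of $b^{\perp}$. As $b^{\perp}$ is not one of the hyperplanes $\xi_{i}=\xi_{j}$, we can choose such a $\xi$ with distinct coordinates. It is maximized on $R$ at a single vertex. Hence it is maximized on $P$ exactly along an edge
\[
L=\{c+\tau b:|\tau|\leq t\},\qquad c=t\bar{s}+O(1).
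\]

Replace $\eta$ by $\eta+\kappa\xi$ and let $\kappa\to\infty$. The law of $S$ converges to the law on $L$ with density proportional to $e^{\eta\cdot s}/\prod_{i}\Gamma(s_{i}+1)$. To see this, stretch the directions orthogonal to $b$ by the factor $\kappa$. The polytope then converges to the product of $L$ with a cone, on which the exponential factor coming from $\xi$ is integrable, and dominated convergence applies. So (\ref{eq:var}) also holds for the limit law. Writing $S=c+\tau b$, it reads
\begin{equation}
\Var(\tau)\sum_{i}\frac{b_{i}^{2}}{m_{i}}\leq1.\label{eq:edge}
\end{equation}

From now on, $i$ runs over the indices with $b_{i}\neq0$. Put $G(\tau)=\sum_{i}\log\Gamma(c_{i}+\tau b_{i}+1)$ and $G_{k}=G^{(k)}(0)$. Choose $\eta$ with $\eta\cdot b=G_{1}$, so that $\tau$ has density proportional to $e^{G_{1}\tau-G(\tau)}$. The function $G$ is convex and $G_{2}$ is of exact order $t^{-1}$. For each $k\geq2$ we have $G^{(k)}=O(t^{1-k})$ on $|\tau|\leq t/2$. Laplace's method therefore gives, as $t\to\infty$,
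\[
\E\tau=-\frac{G_{3}}{2G_{2}^{2}}+o(1),\qquad\Var(\tau)=\frac{1}{G_{2}}+\frac{G_{3}^{2}}{G_{2}^{4}}-\frac{G_{4}}{2G_{2}^{3}}+o(1).
\]
Let $a_{i}=b_{i}/c_{i}$ and $A_{k}=\sum_{i}c_{i}a_{i}^{k}$. By Stirling's series,
\[
G_{2}=A_{2}-\tfrac{1}{2}|a|^{2}+O(t^{-3}),\quad G_{3}=-A_{3}+O(t^{-3}),\quad G_{4}=2A_{4}+O(t^{-4}).
\]
Also $\sum_{i}b_{i}^{2}/m_{i}=A_{2}-A_{3}\,\E\tau+O(t^{-3})$. Combining these expansions,
\begin{equation}
\Var(\tau)\sum_{i}\frac{b_{i}^{2}}{m_{i}}=1+\frac{1}{2A_{2}}\Big(|a|^{2}-\frac{2A_{4}}{A_{2}}+\frac{A_{3}^{2}}{A_{2}^{2}}\Big)+o(t^{-1}).\label{eq:expand}
\end{equation}

Let $p$ be the unit vector with $p_{i}=a_{i}\sqrt{c_{i}/A_{2}}$. Let $H$ be the orthogonal projection onto $p^{\perp}$, and let $Z=\diag(a)$. The bracket in (\ref{eq:expand}) equals $\operatorname{tr}\big((HZH)^{2}\big)$. As $t\to\infty$, the projection $H$ converges, and $tZ$ converges to a matrix of rank at least three. But $Z-HZH$ has rank at most two, so $tHZH$ has a non-zero limit. The bracket is thus of exact order $t^{-2}$, while $A_{2}$ is of exact order $t^{-1}$. Hence (\ref{eq:expand}) exceeds $1$ for all large $t$, contradicting (\ref{eq:edge}). \hfill$\square$\\

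The rank condition in the last step is what singles out the directions $e_{i}-e_{j}$. Along them the mixture is a Beta mixture, and the bracket in (\ref{eq:expand}) vanishes.\\

\noindent \textbf{Proof of the Corollary:} For (a), apply Theorem 1 to $tr$ if $Q=B(r)$, and Theorem 2 with $R=\Pi$ otherwise.

For (b), note that $\sum_{I}\delta_{I}(A)=2^{n}-2^{n-|A|}$. For this set function, the two differences in the hypothesis equal $2^{n-|A|-2}$ and $1$. Both differences therefore remain non-negative for $r'=r-5^{n}\sum_{I}\delta_{I}$, which means that $r'$ is a polymatroid. Since $B(r)=B(r')+\Pi$, Theorem 1 applies. \hfill$\square$

\section{Applications}

Polymatroids describe upper bounds on the total weight of groups of categories. For example, let $\mu_{1}>\dots>\mu_{n}>\mu_{n+1}=0$ have gaps of at least $10^{n}$, and put $r(A)=\mu_{1}+\dots+\mu_{|A|}$. Then $B(r)$ consists of the vectors majorized by $\mu$, and part (b) of the Corollary applies. A Dirichlet prior whose parameter is spread uniformly over these vectors is thus log-concave. So is every posterior obtained from it by multinomial sampling.

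In reliability theory, let $P$ be as in Theorem 1. Draw $s$ uniformly from $P$, and give $n$ components independent Gamma lifetimes with shapes $s_{i}+1$ and unit scale. Their joint density is proportional to $e^{-x(E)}f_{P,0}(x)$, which is log-concave. By Pr\'ekopa's theorem, the minimum and the sum of the lifetimes have log-concave survival functions. The series system and the standby system therefore have increasing failure rates, despite the uncertainty about $s$.

Finally, Theorem 1 gives a concentration bound. For the same $P$, let $S$ have density proportional to $e^{\theta\cdot s}/\prod_{i}\Gamma(s_{i}+1)$ on $P$, and let $m=\E S$. The concave function $f_{P,\theta}^{1/M}$ lies below its tangent plane at $(1,\dots,1)$, so
\[
\E\prod_{i}x_{i}^{S_{i}}\leq\Big(\sum_{i}\frac{m_{i}x_{i}}{M}\Big)^{M}\qquad\text{for all }x\in(0,\infty)^{n}.
\]
The right side has the form of a multinomial generating function. Hence the continuous vector $S$ obeys the multinomial Chernoff bounds, and its covariance matrix is at most $\diag(m)-mm^{T}/M$.

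\end{document}
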